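# A short proof of the local limit theorem for axial tests of uniformity on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several classical tests of uniformity for axial data use the extreme eigenvalues of the sample covariance matrix. Cutting, Paindaveine and Verdebout obtained the joint limit law of these eigenvalues under local rotationally symmetric alternatives. Their proof goes through a local asymptotic normality property, Le Cam's third lemma and an analysis of characteristic polynomials. We prove the full theorem from the mean and variance of one bounded quadratic form. The argument uses no likelihood ratio and treats the null, bipolar and girdle cases together. It requires one derivative of the angular function instead of two, and no monotonicity. Short proofs of the other theorems of that paper, and of its explicit null distributions, are also given.

*MSC:* Primary 62H11, 62F05; secondary 62E20.

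*Keywords:* Axial data, directional statistics, extreme eigenvalues, local alternatives, tests of uniformity.

## 1. Introduction

An axial observation is a point of the unit sphere $\mathcal S^{p-1}\subset\mathbb R^p$ that is recorded only up to its sign. The sample mean is then of no use, and the classical tests of uniformity rely on the matrix $\mathbf S_n$ of second moments; see Mardia and Jupp (2000). Bingham (1974) rejects uniformity when the eigenvalues of $\mathbf S_n$ are too dispersed, whereas Anderson and Stephens (1972) use the largest or the smallest one. The latter authors found the limiting null law of their statistics for $p=3$, and Kuriki and Takemura (2004) approximated the tails of such limit laws by the tube method.

The local powers of these tests were obtained by Cutting, Paindaveine and Verdebout (2020), hereafter CPV. Our references to their theorems and proofs are to the arXiv version of October 2019. Their main result, Theorem 5.1, gives the joint limit law of the two extreme eigenvalues under local alternatives. Its proof has four stages:

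1. a second-order expansion of integrals, obtained with approximate $\delta$-sequences;
2. contiguity and local asymptotic normality (LAN), by a Lindeberg argument and an $L^2$ approximation of the log-likelihood ratio;
3. Le Cam's third lemma, combined with a quoted formula for the fourth moments of the uniform law;
4. a study of two characteristic polynomials, carried out once for each sign of the concentration parameter.

The closest later result that we know is Theorem 3.1 of Borodavka and Ebner (2023). It is a limit theorem in the Banach space $C(\mathcal S^{p-1})$ for empirical moments of projections, under densities $1+h/\sqrt n$ with $h$ fixed. For second moments, it yields the extreme eigenvalues by continuous mapping, and so avoids the fourth stage. To recover the theorem of CPV in this way, one needs the functional limit theorem, an evaluation of the shift (for which these authors use the Funk–Hecke formula), and a further argument allowing $h$ to depend on $n$.

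The proof given here is finite-dimensional and works directly under the alternative. The matrix $\sqrt n(p\mathbf S_n-\mathbf I_p)$ is symmetric and traceless, and its eigenvalues are exactly the statistics of interest. One identity for traceless quadratic forms gives both its limiting mean and its limiting covariance. The only limit theorems needed are Lévy's continuity theorem and the continuous mapping theorem.

These tools are classical, and our contribution is to show that they suffice. Passing from a limiting Gaussian matrix to its eigenvalues at a multiple population root is in the tradition of Anderson (1963). Local powers are derived from expansions of moments under the alternative by García-Portugués, Paindaveine and Verdebout (2025), who treat Sobolev tests, including the Bingham test, by means of Gegenbauer polynomials.

Section 2 describes the model and states the matrix limit theorem. Section 3 states the theorem of CPV, together with the explicit null laws and the local power of the Bingham test. Section 4 recovers contiguity and LAN, which are not used elsewhere. Section 5 comments on the scope of the method. Appendix A contains the complete proof of the main theorem, and Appendix B the proofs of the complements.

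## 2. Axial alternatives and the sample covariance matrix

Throughout, $\mathbf U$ is uniform on $\mathcal S^{p-1}$, and densities on the sphere are taken with respect to its law. Let $\mathcal F_1$ be the class of Borel functions $f:\mathbb R\to[0,\infty)$ that are differentiable at $0$ with $f(0)=f'(0)=1$. It contains the class $\mathcal F$ of CPV, whose members are also increasing and twice differentiable at $0$.

For $f\in\mathcal F_1$, $\boldsymbol\theta\in\mathcal S^{p-1}$ and $|\kappa|$ small enough,
$$
\mathbf x\mapsto c_{\kappa}\,f\big(\kappa(\mathbf x'\boldsymbol\theta)^2\big),\qquad c_\kappa:=1\big/\mathrm E\big[f\big(\kappa(\mathbf U'\boldsymbol\theta)^2\big)\big],\tag{1}
$$
is a density. We write $\mathrm P^{(n)}_{\boldsymbol\theta,\kappa,f}$ for the law of a random sample $\mathbf X_{n1},\dots,\mathbf X_{nn}$ from (1). The value $\kappa=0$ gives the null hypothesis of uniformity, $\mathrm P_0^{(n)}$.

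Let $\mathbb H$ be the space of symmetric $p\times p$ matrices with trace zero, equipped with the inner product $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}[\mathbf A\mathbf B]$ and the associated norm. Its dimension is $d_p=p(p+1)/2-1$. With $\mathbf S_n:=n^{-1}\sum_{j=1}^n\mathbf X_{nj}\mathbf X_{nj}'$, the matrices
$$
\mathbf M_n:=\sqrt n\,(p\mathbf S_n-\mathbf I_p)\qquad\text{and}\qquad\mathbf B_{\boldsymbol\theta}:=\boldsymbol\theta\boldsymbol\theta'-\frac1p\mathbf I_p
$$
belong to $\mathbb H$.

CPV express their limits through a $p\times p$ random matrix $\mathbf Z$ with
$$
\mathrm{vec}\,\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf V_p),\qquad\mathbf V_p=\frac p{p+2}(\mathbf I_{p^2}+\mathbf K_p)-\frac2{p+2}\mathbf J_p .
$$
Here vec stacks the columns of a matrix, $\mathbf K_p\mathrm{vec}\,\mathbf A=\mathrm{vec}\,\mathbf A'$ and $\mathbf J_p\mathrm{vec}\,\mathbf A=\mathrm{tr}[\mathbf A]\,\mathrm{vec}\,\mathbf I_p$. Thus, for any $p\times p$ matrix $\mathbf A$,
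$$
\mathbf V_p\,\mathrm{vec}\,\mathbf A=\sigma^2\,\mathrm{vec}\Big(\frac{\mathbf A+\mathbf A'}2-\frac{\mathrm{tr}[\mathbf A]}p\mathbf I_p\Big),\qquad\sigma^2:=\frac{2p}{p+2},
$$
so that $\mathbf V_p$ is $\sigma^2$ times the orthogonal projection onto $\mathbb H$. In other words, $\mathbf Z$ is the random element of $\mathbb H$ such that
$$
\langle\mathbf A,\mathbf Z\rangle\sim\mathcal N(0,\sigma^2\|\mathbf A\|^2)\quad\text{for all }\mathbf A\in\mathbb H.\tag{2}
$$

**Theorem 2.1.** *Fix an integer $p\ge2$, $\boldsymbol\theta\in\mathcal S^{p-1}$ and $f\in\mathcal F_1$. Let $\kappa_n=\tau_np/\sqrt n$ with $\tau_n\to\tau\in\mathbb R$. Then, under $\mathrm P^{(n)}_{\boldsymbol\theta,\kappa_n,f}$,*
$$
\mathbf M_n\xrightarrow{\mathcal D}\mathbf Z+\tau\sigma^2\mathbf B_{\boldsymbol\theta}=\mathbf Z+\frac{2\tau}{p+2}(p\,\boldsymbol\theta\boldsymbol\theta'-\mathbf I_p).
$$

The choice $\tau_n\equiv0$ is allowed, so the statement includes the null hypothesis.

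## 3. The unspecified location case: single-spiked and Bingham tests

Write $\lambda_1(\mathbf A)\ge\dots\ge\lambda_p(\mathbf A)$ for the eigenvalues of a symmetric matrix $\mathbf A$, and put $\hat\lambda_{nk}:=\lambda_k(\mathbf S_n)$. The following is Theorem 5.1 of CPV, with $\mathcal F$ enlarged to $\mathcal F_1$.

**Theorem 3.1 (main theorem).** *Fix an integer $p\ge2$, $\boldsymbol\theta\in\mathcal S^{p-1}$ and $f\in\mathcal F_1$.*

*(i) Under $\mathrm P_0^{(n)}$,*
$$
\big(\sqrt n(p\hat\lambda_{n1}-1),\ \sqrt n(p\hat\lambda_{np}-1)\big)\xrightarrow{\mathcal D}\big(\lambda_1(\mathbf Z),\lambda_p(\mathbf Z)\big).
$$

*(ii) Under $\mathrm P^{(n)}_{\boldsymbol\theta,\kappa_n,f}$, with $\kappa_n=\tau_np/\sqrt n$ and $\tau_n\to\tau\in\mathbb R$,*
$$
\big(\sqrt n(p\hat\lambda_{n1}-1),\ \sqrt n(p\hat\lambda_{np}-1)\big)\xrightarrow{\mathcal D}\big(\lambda_1(\mathbf Z_\tau),\lambda_p(\mathbf Z_\tau)\big),\qquad\mathbf Z_\tau:=\mathbf Z+\frac{2\tau}{p+2}\mathbf W_\tau,
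$$
*where $\mathbf W_\tau$ is $\mathrm{diag}(p-1,-1,\dots,-1)$ if $\tau\ge0$ and $\mathrm{diag}(-1,\dots,-1,p-1)$ if $\tau<0$.*

The theorem provides the asymptotic critical values and local powers of the tests that reject for large values of
$$
T_+^{(n)}:=\sqrt n(p\hat\lambda_{n1}-1),\qquad T_-^{(n)}:=-\sqrt n(p\hat\lambda_{np}-1),\qquad T^{(n)}_\pm:=\max(T_+^{(n)},T_-^{(n)}).
$$
In dimensions two and three, the null laws have the closed forms given in Corollary 5.1 of CPV. Formula (3) below goes back to Anderson and Stephens (1972). We denote the standard normal distribution function by $\Phi$.

**Corollary 3.1.** *Under $\mathrm P^{(n)}_0$, the limiting distribution functions of these statistics vanish for $\ell\le0$ and are as follows for $\ell>0$.*

*(i) For $p=2$, all three equal $1-e^{-\ell^2}$.*

*(ii) For $p=3$, that of $T_+^{(n)}$ and of $T_-^{(n)}$ is*
$$
\Phi(\sqrt5\ell)+\Phi\big(\tfrac{\sqrt5\ell}2\big)+3\Phi''\big(\tfrac{\sqrt5\ell}2\big)-1,\tag{3}
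$$
*and that of $T^{(n)}_\pm$ is*
$$
2\Phi\big(\tfrac{\sqrt5\ell}2\big)+6\Phi''\big(\tfrac{\sqrt5\ell}2\big)-2\sqrt3\,\Phi''\big(\tfrac{\sqrt5\ell}{\sqrt3}\big)-1.\tag{4}
$$

Since $\mathrm{tr}[\mathbf Z]=0$, the eigenvalues of $\mathbf Z$ have no joint density. CPV therefore perturb $\mathbf V_p$, integrate the perturbed density and pass to the limit. Our proof separates off the trace before integrating, which leaves one elementary integral and no limit to take.

The Bingham statistic
$$
Q^{(n)}:=\frac{np(p+2)}2\Big(\mathrm{tr}[\mathbf S_n^2]-\frac1p\Big)
$$
is another continuous function of $\mathbf M_n$. Put
$$
\Gamma_p:=\sigma^2\|\mathbf B_{\boldsymbol\theta}\|^2=\frac{2(p-1)}{p+2}.
$$
We then obtain Theorem 4.2 of CPV.

**Theorem 3.2.** *In the setting of Theorem 2.1, $Q^{(n)}$ converges weakly to the chi-square law with $d_p$ degrees of freedom and non-centrality parameter $\Gamma_p\tau^2$. The power of the level-$\alpha$ Bingham test therefore converges to the mass that this law gives to $(\chi^2_{d_p,1-\alpha},\infty)$.*

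## 4. The specified location case: contiguity and LAN

None of the results above depends on a likelihood expansion. Such an expansion is still what shows that tests based on
$$
\Delta^{(n)}_{\boldsymbol\theta}:=\sqrt n(p\,\boldsymbol\theta'\mathbf S_n\boldsymbol\theta-1)=\langle\mathbf B_{\boldsymbol\theta},\mathbf M_n\rangle
$$
are optimal when $\boldsymbol\theta$ is known. One derivative of $f$ is enough for this as well.

**Theorem 4.1.** *Fix an integer $p\ge2$ and $f\in\mathcal F_1$. Let $(\boldsymbol\theta_n)$ be any sequence in $\mathcal S^{p-1}$, and let $\kappa_n=\tau_np/\sqrt n$ with $(\tau_n)$ bounded. Then $\mathrm P^{(n)}_{\boldsymbol\theta_n,\kappa_n,f}$ and $\mathrm P^{(n)}_0$ are mutually contiguous. Moreover, under $\mathrm P_0^{(n)}$,*
$$
\log\frac{d\mathrm P^{(n)}_{\boldsymbol\theta_n,\kappa_n,f}}{d\mathrm P_0^{(n)}}=\tau_n\Delta^{(n)}_{\boldsymbol\theta_n}-\frac{\tau_n^2}2\Gamma_p+o_{\mathrm P}(1)\qquad\text{and}\qquad\Delta^{(n)}_{\boldsymbol\theta_n}\xrightarrow{\mathcal D}\mathcal N(0,\Gamma_p).\tag{5}
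$$

Constant sequences $(\boldsymbol\theta_n)$ give Theorems 2.1 and 3.1 of CPV. For their Theorem 4.1, write a bounded sequence of vectors as $\mathbf t_n=\sqrt{\tau_n}\,\boldsymbol\theta_n$ with $\tau_n\ge0$, and let $\mathbf v_n=\mathrm{vec}(\mathbf t_n\mathbf t_n')$. The expansion in (5) then reads
$$
\mathbf v_n'\mathrm{vec}\,\mathbf M_n-\tfrac12\mathbf v_n'\mathbf V_p\mathbf v_n+o_{\mathrm P}(1),
$$
and $\mathrm{vec}\,\mathbf M_n$ is asymptotically $\mathcal N(\mathbf 0,\mathbf V_p)$ under the null hypothesis by Theorem 2.1.

## 5. Final comments

The model enters the proof of Theorem 2.1 only through the two limits in (8) below, so rotational symmetry is inessential. Suppose that the observations have density $1+h_n/\sqrt n$, where $h_n\to h$ in $L^1$. The first limit in (8) becomes $\mathrm E[y(\mathbf U)h(\mathbf U)]$ and the second is unchanged. Hence $\mathbf M_n$ converges weakly to $\mathbf Z+\mathrm E[(p\mathbf U\mathbf U'-\mathbf I_p)h(\mathbf U)]$, which covers multi-spiked alternatives.

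The argument does use that $p$ is fixed, as it is in all the theorems of CPV. Their preliminary lemma is designed to allow $p$ to grow with $n$, and we make no claim in that regime. For the Bingham test in high dimensions, see Cutting, Paindaveine and Verdebout (2022).

## Appendix A: Proofs of Theorems 2.1 and 3.1

We start with a classical moment identity.

**Lemma A.1.** *For $\mathbf A,\mathbf B\in\mathbb H$,*
$$
\mathrm E[\mathbf U'\mathbf A\mathbf U]=0\qquad\text{and}\qquad p^2\,\mathrm E[(\mathbf U'\mathbf A\mathbf U)(\mathbf U'\mathbf B\mathbf U)]=\sigma^2\langle\mathbf A,\mathbf B\rangle .
$$

**Proof of Lemma A.1.** By polarization and rotation invariance, we may take $\mathbf A=\mathbf B=\mathrm{diag}(a_1,\dots,a_p)$, with $\sum_ka_k=0$. Write a standard normal vector of $\mathbb R^p$ as $\mathbf G=R\,\mathbf U$, where $R^2\sim\chi^2_p$ is independent of $\mathbf U$. Then $R^2\,\mathbf U'\mathbf A\mathbf U=\sum_ka_kG_k^2$ has mean zero and variance $2\|\mathbf A\|^2$. The result follows from $\mathrm E[R^2]=p$ and $\mathrm E[R^4]=p(p+2)$. $\square$

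**Proof of Theorem 2.1.** Fix $\mathbf A\in\mathbb H$ and let $y(\mathbf x):=p\,\mathbf x'\mathbf A\mathbf x$. Since $\mathrm{tr}[\mathbf A]=0$, we have $\langle\mathbf A,\mathbf M_n\rangle=n^{-1/2}\sum_{j=1}^ny(\mathbf X_{nj})$. Since $p(\mathbf U'\boldsymbol\theta)^2=1+p\,\mathbf U'\mathbf B_{\boldsymbol\theta}\mathbf U$, Lemma A.1 gives
$$
\mathrm E[y(\mathbf U)]=0,\qquad\mathrm E[y(\mathbf U)\,p(\mathbf U'\boldsymbol\theta)^2]=\sigma^2\langle\mathbf A,\mathbf B_{\boldsymbol\theta}\rangle,\qquad\mathrm E[y^2(\mathbf U)]=\sigma^2\|\mathbf A\|^2.\tag{6}
$$

Now $f(t)=1+t+o(t)$ as $t\to0$, and $|\kappa_n(\mathbf x'\boldsymbol\theta)^2|\le|\kappa_n|=O(n^{-1/2})$. Hence, uniformly in $\mathbf x$ and $\boldsymbol\theta$,
$$
f\big(\kappa_n(\mathbf x'\boldsymbol\theta)^2\big)=1+\frac{\tau_n}{\sqrt n}\,p(\mathbf x'\boldsymbol\theta)^2+o(n^{-1/2}).\tag{7}
$$
In particular, $c_{\kappa_n}\to1$. Integrating $y$ and $y^2$ against the density (1) and using (6)–(7), we get
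$$
m_n:=\sqrt n\,\mathrm E[y(\mathbf X_{n1})]\to\tau\sigma^2\langle\mathbf A,\mathbf B_{\boldsymbol\theta}\rangle,\qquad v_n:=\mathrm E[y^2(\mathbf X_{n1})]\to\sigma^2\|\mathbf A\|^2.\tag{8}
$$

As $y$ is bounded on the sphere, Taylor's formula for the exponential yields
$$
\mathrm E\big[e^{\mathrm i\langle\mathbf A,\mathbf M_n\rangle}\big]=\Big(1+\frac{\mathrm im_n-v_n/2}n+O(n^{-3/2})\Big)^n\to\exp\Big(\mathrm i\langle\mathbf A,\tau\sigma^2\mathbf B_{\boldsymbol\theta}\rangle-\frac{\sigma^2}2\|\mathbf A\|^2\Big).
$$
By (2), the limit is the characteristic function of $\mathbf Z+\tau\sigma^2\mathbf B_{\boldsymbol\theta}$ at $\mathbf A$. Lévy's continuity theorem in the Euclidean space $\mathbb H$ completes the proof. $\square$

**Proof of Theorem 3.1.** Multiplying all observations by an orthogonal matrix $\mathbf O$ replaces $\boldsymbol\theta$ with $\mathbf O\boldsymbol\theta$ and does not change the eigenvalues of $\mathbf S_n$. We may therefore take $\boldsymbol\theta$ to be the coordinate vector for which $p\,\boldsymbol\theta\boldsymbol\theta'-\mathbf I_p=\mathbf W_\tau$. Theorem 2.1 then states that $\mathbf M_n\xrightarrow{\mathcal D}\mathbf Z_\tau$.

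By the definition of $\mathbf M_n$, we have $\sqrt n(p\hat\lambda_{nk}-1)=\lambda_k(\mathbf M_n)$ for every $k$. The maps $\lambda_1(\mathbf A)=\max_{\|\mathbf u\|=1}\mathbf u'\mathbf A\mathbf u$ and $\lambda_p(\mathbf A)=\min_{\|\mathbf u\|=1}\mathbf u'\mathbf A\mathbf u$ are 1-Lipschitz, so the continuous mapping theorem gives (ii). Part (i) is the case $\tau_n\equiv0$. $\square$

## Appendix B: Proofs of Corollary 3.1 and Theorems 3.2 and 4.1

**Proof of Corollary 3.1.** Let $a:=\lambda_1(\mathbf Z)$ and $b:=-\lambda_p(\mathbf Z)$. By Theorem 3.1(i), the three statistics converge weakly to $a$, $b$ and $\max(a,b)$.

(i) For $p=2$, we have $\sigma^2=1$, $d_2=2$ and $a=b\ge0$. Thus $2a^2=\|\mathbf Z\|^2\sim\chi^2_2$, which is the claim.

(ii) For $p=3$, we have $\sigma^2=6/5$. We split a Gaussian symmetric matrix into its trace and its traceless part, a familiar device in work following Doroshkevich (1970). Let $\xi\sim\mathcal N(0,\sigma^2/3)$ be independent of $\mathbf Z$. Since $\mathbf I_3/\sqrt3$ is a unit vector orthogonal to $\mathbb H$, the matrix $\mathbf Z+\xi\mathbf I_3$ has a density proportional to $\exp(-5\,\mathrm{tr}[\mathbf z^2]/12)$ on the symmetric matrices.

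Like CPV, we use Theorem 13.3.1 of Anderson (2003): if a random symmetric matrix has a density that is a function $\psi$ of its eigenvalues $\mu_1\ge\dots\ge\mu_p$, then these have a density proportional to $\psi(\mu_1,\dots,\mu_p)\prod_{k<l}(\mu_k-\mu_l)$.

Here the eigenvalues are $(a+\xi,\ b-a+\xi,\ -b+\xi)$, an invertible linear function of $(a,b,\xi)$. Their differences do not involve $\xi$, and their squares add up to $2q+3\xi^2$, where $q:=a^2-ab+b^2$. Hence $(a,b)$ has a density on $\{a/2<b<2a\}$ proportional to
$$
(2a-b)(a+b)(2b-a)\,e^{-5q/6}=(3a^2-q)\,e^{-5q/6}\,\frac{\partial q}{\partial b}.
$$
This density is symmetric in $(a,b)$. For some constant $C>0$, it equals $-C\,\partial_b\{H_a(q)\}$, where
$$
H_a(q):=\big(5a^2-\tfrac53q-2\big)e^{-5q/6}.
$$
At $b=a/2$, $a$ and $2a$, the values of $q$ are $3a^2/4$, $a^2$ and $3a^2$. The densities of $a$ and of $\max(a,b)$ at $\ell>0$ are therefore, respectively,
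$$
C\big\{H_\ell(\tfrac34\ell^2)-H_\ell(3\ell^2)\big\}\qquad\text{and}\qquad2C\big\{H_\ell(\tfrac34\ell^2)-H_\ell(\ell^2)\big\}.
$$

With $C_0:=\sqrt{5/(8\pi)}$, the identity $\Phi'''(t)=(t^2-1)\Phi'(t)$ gives
$$
\begin{aligned}
C_0H_\ell(\tfrac34\ell^2)&=C_0\big(\tfrac{15}4\ell^2-2\big)e^{-5\ell^2/8}=\frac d{d\ell}\Big\{\Phi\big(\tfrac{\sqrt5\ell}2\big)+3\Phi''\big(\tfrac{\sqrt5\ell}2\big)\Big\},\\
C_0H_\ell(\ell^2)&=C_0\big(\tfrac{10}3\ell^2-2\big)e^{-5\ell^2/6}=\frac d{d\ell}\Big\{\sqrt3\,\Phi''\big(\tfrac{\sqrt5\ell}{\sqrt3}\big)\Big\},\\
C_0H_\ell(3\ell^2)&=-2C_0\,e^{-5\ell^2/2}=-\frac d{d\ell}\Phi(\sqrt5\ell).
\end{aligned}
$$
The two densities are thus $C/C_0$ times the derivatives of (3) and (4). Both (3) and (4) vanish at $0$ and tend to $1$ at infinity, so $C=C_0$ and the result follows. $\square$

**Proof of Theorem 3.2.** Since $\mathrm{tr}[\mathbf S_n]=1$, we have $Q^{(n)}=\|\mathbf M_n\|^2/\sigma^2$. By Theorem 2.1, this converges weakly to $\|\mathbf Z/\sigma+\tau\sigma\mathbf B_{\boldsymbol\theta}\|^2$. By (2), $\mathbf Z/\sigma$ is standard normal in the $d_p$-dimensional space $\mathbb H$, and $\|\tau\sigma\mathbf B_{\boldsymbol\theta}\|^2=\Gamma_p\tau^2$. The limit law has no atom, so the powers converge too. $\square$

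**Proof of Theorem 4.1.** The arguments are standard for bounded perturbations of a density; see van der Vaart (1998) for background. Expansion (7) holds for any bounded $(\tau_n)$, and averaging it gives $1/c_{\kappa_n}=1+\tau_n/\sqrt n+o(n^{-1/2})$. The density (1) is therefore $g_n=1+h_n/\sqrt n$, where
$$
h_n(\mathbf x)=\tau_n\,p\,\mathbf x'\mathbf B_{\boldsymbol\theta_n}\mathbf x+r_n(\mathbf x),\qquad\sup_{\mathbf x}|r_n(\mathbf x)|\to0 .
$$
As $g_n$ is a density, $\mathrm E[h_n(\mathbf U)]=0$. Lemma A.1 then gives $\mathrm E[r_n(\mathbf U)]=0$ and $\mathrm E[h_n^2(\mathbf U)]=\tau_n^2\Gamma_p+o(1)$.

For large $n$, the functions $h_n$ are uniformly bounded, so the likelihood ratio $L_n=\prod_jg_n(\mathbf X_{nj})$ is positive and
$$
\log L_n=\tau_n\Delta^{(n)}_{\boldsymbol\theta_n}+\frac1{\sqrt n}\sum_{j=1}^nr_n(\mathbf X_{nj})-\frac1{2n}\sum_{j=1}^nh_n^2(\mathbf X_{nj})+O(n^{-1/2}).
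$$
Under $\mathrm P_0^{(n)}$, the second term has mean zero and variance $o(1)$. The third has mean $-\tau_n^2\Gamma_p/2+o(1)$ and variance $O(1/n)$. This proves the expansion in (5). The null law of $\Delta^{(n)}_{\boldsymbol\theta}$ does not depend on $\boldsymbol\theta$, so its asymptotic normality follows from Theorem 2.1 and (2).

It remains to prove contiguity. Write $\mathrm E_0$ for expectation under $\mathrm P_0^{(n)}$. Using $1/g=2-g+(g-1)^2/g$, we see that
$$
\mathrm E_0[L_n^2]=\Big(1+\frac{\mathrm E[h_n^2(\mathbf U)]}n\Big)^n\qquad\text{and}\qquad\mathrm E_0[L_n^{-1}]=\Big(1+\frac{\mathrm E[h_n^2(\mathbf U)/g_n(\mathbf U)]}n\Big)^n
$$
are both $O(1)$. For any event $D$, the Cauchy–Schwarz inequality gives
$$
\mathrm P^{(n)}_{\boldsymbol\theta_n,\kappa_n,f}[D]^2\le\mathrm E_0[L_n^2]\,\mathrm P^{(n)}_0[D]\qquad\text{and}\qquad\mathrm P^{(n)}_0[D]^2\le\mathrm E_0[L_n^{-1}]\,\mathrm P^{(n)}_{\boldsymbol\theta_n,\kappa_n,f}[D].
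$$
Mutual contiguity follows. $\square$
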